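# A Short Proof of the Error Bound for Robust Multi-Source Label Shift Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labeled data are pooled from many sources, some of the sources may violate the label shift assumption. Xu, Qian, Wang and Zou (2025) estimate the target class proportion in this setting by minimizing a maximum mean discrepancy loss over the sources whose excess risks have the least variance. Their main theorem bounds the error of this estimator and of its iterates. We give a short, self-contained proof of that theorem. An exchange argument bounds the error of a minimum-variance mean by a seminorm of the inlier errors, and one exponential moment controls this seminorm. The proof needs no truncation, no stable subsets and no covariance expansion of U-statistics. It also removes a logarithmic factor from the rate and allows the trimming level to equal the contamination level.

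**Keywords:** Exchange argument; Label shift; Least trimmed squares; Maximum mean discrepancy; Resilience.

## 1 Introduction

A classifier is often deployed on a population whose class frequencies differ from those of its training data. Under *label shift*, the law of the covariate $X$ within each class $k\in[K]$ is the same in both populations. The classifier can then be corrected once the target class proportion $\mathbf q^*$ is known (Lipton et al., 2018). This proportion has to be estimated without target labels.

With many sources $P_1,\dots,P_m$, one cannot expect all of them to share the class-conditional laws $Q_k=Q_{X|Y=k}$ of the target $Q$. Xu et al. (2025) require only that
$$
P_{j,X|Y=k}=Q_k\quad\text{for all }k\in[K],\ j\in\mathcal I,\qquad |\mathcal I|\ge(1-\epsilon)m, \tag{1}
$$
where the set $\mathcal I$ of inlier sources is fixed but unknown. Their method combines the maximum mean discrepancy (MMD) with a minimum weighted variance (MWV) rule for selecting sources. Their main result, Theorem 3, says that it refines a rough estimate with error $r_n'$ into one with error $O(\max\{r_n,\sqrt{r_nr_n'}\})$, and that repeated refinement reaches $O(r_n)$, where
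$$
r_n=\sqrt{\frac{\epsilon}{n\psi}}+\sqrt{\frac{\log(1/\tau)+K\log(Kmn)}{mn\psi}}+\kappa\sqrt{\frac{K\log(mK/\tau)}{N}}. \tag{2}
$$
Here $n$ and $N$ are the source and target sample sizes, $\psi$ is a lower bound on the inlier class frequencies, $\kappa$ bounds the kernel, and $\tau$ is the failure probability.

The original proof, the only one we know, passes through eight lemmas and a proposition. It computes the covariances of the kernel U-statistics case by case, truncates the inlier losses to obtain a stable subset, and carries stability through the contamination, a fine net and the replacement of the target law by its sample. This note replaces that chain with two lemmas. Its contributions are the following.

- We prove a deterministic bound for the MWV mean that involves only sums of inlier errors and of their absolute values. Their empirical variance does not appear, so nothing has to be truncated.
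- Since this bound is a seminorm and the MMD loss is quadratic, we obtain uniform control from one exponential moment and a net of radius $1/2$.
- The resulting theorem is slightly stronger than the original. The factor $\log(Kmn)$ disappears, as does $m$ in the last term of Eq. (2), and every trimming level in $[\epsilon,1/2)$ is allowed.

### 1.1 Related Work

*Class proportion estimation* by MMD was analyzed for a single source by Iyer et al. (2014). Dussap et al. (2023) obtained single-source bounds with a better dependence on $K$, and studied contamination of the target. The multi-source model and the estimator considered here are those of Xu et al. (2025). We also keep their final step, which converts a uniform excess risk bound into an estimation bound; see Mathieu and Minsker (2021) for the earlier use of excess risks in robust learning.

*Robust mean estimation* enters the original proof through the stability method of Diakonikolas et al. (2020). Uniform bounds for a different estimator, the trimmed mean, are given by Lugosi and Mendelson (2021) and Oliveira and Resende (2023). Our seminorm measures *resilience* in the sense of Steinhardt et al. (2018), who also verify resilience by covering the unit ball of a norm. The reduction of a U-statistic to an average of independent terms is due to Hoeffding (1963, Section 5).

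*Least trimmed squares* (Rousseeuw, 1984) coincides with MWV in the location model. Pairing retained bad points with discarded good points is a known device in this area (Shen and Sanghavi, 2019; Yuan and Liang, 2020). The argument of Yuan and Liang is the closest to our Lemma 1. It compares distances to the current estimate and needs more than two thirds of the data to be retained. We compare distances to the true mean and use the global optimality of the selected subset, which covers every retained fraction above one half.

### 1.2 Structure and Notation

Section 2 recalls the estimator, Section 3 states the results, and Section 4 comments on their scope. The Appendix contains the complete proofs.

We write $\triangle_K$ for the probability simplex in $\mathbb R^K$, where $K\ge2$, and $\mathbf e_1,\dots,\mathbf e_K$ for its vertices. For $\mathbf z\in\mathbb R^m$ and $\mathcal J\subset[m]=\{1,\dots,m\}$, the average of $z_j$ over $j\in\mathcal J$ is $\bar z_{\mathcal J}$. We put $x_+=\max\{x,0\}$, and $\lesssim$ denotes an inequality up to a constant factor.

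## 2 Methodology

The target sample $\mathcal D_0$ consists of $N$ draws from $Q_X=\sum_kq_k^*Q_k$. Source $j$ has $n$ labeled observations, and $\mathcal D_{j,k}$ collects its $n_{j,k}$ covariates from class $k$. All probabilities are conditional on the inlier labels. The target and inlier covariates are mutually independent, and those in $\mathcal D_{j,k}$ have law $Q_k$ for $j\in\mathcal I$.

### 2.1 The Maximum Mean Discrepancy Loss

Let $\mathcal K$ be a symmetric kernel. Let $X\sim Q_X$ and $X_k,X_k'\sim Q_k$, $k\in[K]$, all be independent. Up to an additive constant, the squared MMD between $Q_X$ and $\sum_kq_kQ_k$ is
$$
\mathcal L_Q(\mathbf q)=\mathbf q^\top\mathbf A\mathbf q-2\mathbf q^\top\mathbf b,\qquad A_{k,g}=\mathbb E\,\mathcal K(X_k,X_g'),\qquad b_k=\mathbb E\,\mathcal K(X_k,X).
$$
Source $j$ estimates it by
$$
\mathcal L_j(\mathbf q)=\mathbf q^\top\widehat{\mathbf A}_j\mathbf q-2\mathbf q^\top\widehat{\mathbf b}_j .
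$$
Here $\widehat A_{j,k,g}$ is the average of $\mathcal K$ over $\mathcal D_{j,k}\times\mathcal D_{j,g}$, leaving out pairs of an observation with itself, and $\widehat b_{j,k}$ is its average over $\mathcal D_{j,k}\times\mathcal D_0$. This definition presupposes $n_{j,k}\ge2$. For $j\notin\mathcal I$, we use only that $\mathcal L_j$ is continuous; it may depend arbitrarily on all the data.

The excess risks are $\mathcal E_j(\mathbf q,\mathbf q')=\mathcal L_j(\mathbf q)-\mathcal L_j(\mathbf q')$ and $\mathcal E_Q(\mathbf q,\mathbf q')=\mathcal L_Q(\mathbf q)-\mathcal L_Q(\mathbf q')$. We write $\mathcal L_{\mathcal J}$ and $\mathcal E_{\mathcal J}$ for the averages of $\mathcal L_j$ and $\mathcal E_j$ over $j\in\mathcal J$.

### 2.2 Refinement by Minimum Weighted Variance

Fix a trimming level $\epsilon_h\in[\epsilon,1/2)$ such that $d=\epsilon_hm$ is an integer, and let $h=m-d$. An *MWV subset* for $\mathbf z\in\mathbb R^m$ is any minimizer of
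$$
\sum_{j\in\mathcal J}(z_j-\bar z_{\mathcal J})^2=\sum_{j\in\mathcal J}z_j^2-h\bar z_{\mathcal J}^2\qquad\text{over }\mathcal J\subset[m],\ |\mathcal J|=h. \tag{3}
$$
The MWV weight vector $\mathbf w$ is uniform on this subset. Given a rough estimate $\mathbf q'\in\triangle_K$, the refinement problem is
$$
\min_{\mathbf q\in\triangle_K,\ \mathcal J}\ \mathcal L_{\mathcal J}(\mathbf q)\quad\text{s.t. }\mathcal J\text{ is an MWV subset for }\bigl(\mathcal E_j(\mathbf q,\mathbf q')\bigr)_{j\in[m]}. \tag{4}
$$

Since $\mathbf w$ takes finitely many values, a feasible pair $(\widehat{\mathbf q},\widehat{\mathcal J})$ is a local minimizer of Eq. (4) when no feasible pair $(\mathbf q,\widehat{\mathcal J})$ with $\mathbf q$ near $\widehat{\mathbf q}$ has a smaller objective. One may also fix any rule for breaking ties, write $\mathcal J(\mathbf q)$ for the selected subset, and seek a local minimizer of
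$$
F(\mathbf q)=\mathcal L_{\mathcal J(\mathbf q)}(\mathbf q)
$$
on $\triangle_K$. Theorem 1 treats both formulations.

## 3 Theory

We work under model (1) and the following conditions, which are Assumptions 5–7 of Xu et al. (2025).

**Assumption 1.** There is $\psi>0$ such that $n_{j,k}\ge n\psi$ for all $j\in\mathcal I$ and $k\in[K]$.

**Assumption 2.** The laws $Q_1,\dots,Q_K$ are linearly independent.

**Assumption 3.** (i) The kernel is symmetric and positive definite, with $\mathcal K\le\kappa$. (ii) It is characteristic, so that distinct laws have positive MMD. (iii) The vectors $\phi_k=(\mathcal K(X_k,X_g'))_{g\in[K]}$ satisfy $\|\mathrm{Cov}(\phi_k)\|_{\mathrm{op}}\le C_0$ for all $k$.

Assumption 3(i) implies $|\mathcal K|\le\kappa$. Assumptions 2 and 3(ii) serve only to give curvature. Let $\lambda$ be the minimum of $\mathbf v^\top\mathbf A\mathbf v$ over unit vectors whose coordinates sum to zero. For such a vector, $\mathbf v^\top\mathbf A\mathbf v$ is a positive multiple of the squared MMD between two distinct mixtures of the $Q_k$. Hence $\lambda>0$. As $\mathbf A\mathbf q^*=\mathbf b$,
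$$
\mathcal L_Q(\mathbf q)-\mathcal L_Q(\mathbf q^*)=(\mathbf q-\mathbf q^*)^\top\mathbf A(\mathbf q-\mathbf q^*)\ge\lambda\|\mathbf q-\mathbf q^*\|_2^2,\qquad\mathbf q\in\triangle_K. \tag{5}
$$

Fix a deterministic set $\mathcal G\subset\mathcal I$ with $|\mathcal G|=h$, and define the seminorm
$$
\Phi(\mathbf z)=\Bigl|\sum_{j\in\mathcal G}z_j\Bigr|+2\max_{\mathcal S\subset\mathcal G,\ |\mathcal S|\le d}\ \sum_{j\in\mathcal S}|z_j| .
$$
It depends only on the coordinates in $\mathcal G$. The first lemma therefore removes the outliers from the problem.

**Lemma 1.** *For all $\mathbf z\in\mathbb R^m$ and $\mu\in\mathbb R$, every MWV subset $\mathcal J$ for $\mathbf z$ satisfies*
$$
|\bar z_{\mathcal J}-\mu|\le\frac{\Phi(\mathbf z-\mu\mathbf 1)}{(1/2-\epsilon_h)\,m}.
$$

Applied to the excess risks, Lemma 1 gives a uniform deviation bound. For $\tau\in(0,1)$, put
$$
s_n=\sqrt{\frac{\epsilon_h}{n\psi}}+\sqrt{\frac{K+\log(1/\tau)}{mn\psi}}+\kappa\sqrt{\frac{K\log(K/\tau)}{N}} .
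$$

**Lemma 2.** *Under Assumptions 1 and 3, the following holds with probability at least $1-\tau$. For all $\mathbf q,\mathbf q'\in\triangle_K$ and every MWV subset $\mathcal J$ for $(\mathcal E_j(\mathbf q,\mathbf q'))_{j\in[m]}$,*
$$
|\mathcal E_{\mathcal J}(\mathbf q,\mathbf q')-\mathcal E_Q(\mathbf q,\mathbf q')|\le C_1s_n\bigl(\|\mathbf q-\mathbf q'\|_2+s_n\bigr),
$$
*where $C_1=6+432(\sqrt{C_0}+4\kappa)/(1/2-\epsilon_h)$.*

Lemma 2 and Eq. (5) yield the main result.

**Theorem 1.** *Let Assumptions 1–3 hold and let $C=\max\{1,5C_1/\lambda\}$. On one event of probability at least $1-\tau$, the following statements hold for all rough estimates in $\triangle_K$, including data-dependent ones.*

*(i) Eq. (4) has a local minimizer $(\widehat{\mathbf q},\widehat{\mathcal J})$ with*
$$
\|\widehat{\mathbf q}-\mathbf q^*\|_2\le C\max\Bigl\{s_n,\ \sqrt{s_n\|\mathbf q'-\mathbf q^*\|_2}\Bigr\}. \tag{6}
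$$

*(ii) If $\mathcal J(\cdot)$ is constant on a ball in $\triangle_K$ about $\mathbf q^*$ whose radius exceeds the right side of Eq. (6), then this $\widehat{\mathbf q}$ is also a local minimizer of $F$.*

*(iii) Let $\|\widehat{\mathbf q}_0-\mathbf q^*\|_2\le r_n'$, and let $\widehat{\mathbf q}_t$ be a local minimizer satisfying Eq. (6) with $\mathbf q'=\widehat{\mathbf q}_{t-1}$. Then, for every $t\ge1$,*
$$
\|\widehat{\mathbf q}_t-\mathbf q^*\|_2\le C^2s_n^{1-2^{-t}}\max\{s_n,r_n'\}^{2^{-t}},
$$
*and so $\limsup_{t\to\infty}\|\widehat{\mathbf q}_t-\mathbf q^*\|_2\le C^2s_n$.*

The constant $C$ depends only on $\kappa$, $C_0$, $\lambda$ and $1/2-\epsilon_h$, all of which are suppressed in the original statement as well. In particular, $K$ and $\psi$ are not treated as constants.

**Remark 1 (The original rate).** Xu et al. take $\epsilon_h=O(\epsilon)$ in their Theorem 3, and $\epsilon_h=(1+c)\epsilon+O(\log(1/\tau)/m)$ in their appendix. In either case $s_n\lesssim r_n$. If $\|\mathbf q'-\mathbf q^*\|_2\le r_n'$, part (i) thus gives their one-step bound $O(\max\{r_n,\sqrt{r_nr_n'}\})$. For $r_n'\gtrsim r_n$, part (iii) gives their multi-step bound $O(r_n^{1-2^{-t}}(r_n')^{2^{-t}})$ and its limit $O(r_n)$. Theorem 1 also covers the choice $\epsilon_h=\epsilon$ made in their simulations.

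**Remark 2 (Locally constant weights).** The original theorem has one further hypothesis, their Assumption 3: the weights are constant within distance $C_w\sqrt{r_n}$ of $\mathbf q^*$, where $r_n=o(1)$. Its role is to supply the ball in part (ii). Any $C_w>0$ does so once $r_n$ and $r_n'$ are small. When $r_n'$ is of constant order, $C_w$ must exceed the constant in the $O(\sqrt{r_n})$ error bound, and this is also how the assumption is used in their Section A.1. Parts (i) and (iii) do not need it.

## 4 Concluding Remarks

Although the MWV rule is defined through variances, its error is controlled by first-order sums over the inliers. This is what shortens the proof: such sums form a seminorm and have easily bounded exponential moments. Lemma 1 involves neither kernels nor randomness, so it applies to other losses too.

Like the original theorem, Theorem 1 asserts that a good local minimizer exists. It does not show that a particular algorithm finds one. We have not revisited the companion results of Xu et al. on the unrefined estimator and the truncated mean.

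## Appendix

## A Proof of Theoretical Results

### A.1 Proof of Lemma 1

Translating $\mathbf z$ does not change its MWV subsets, so assume $\mu=0$. The sets $\mathcal S=\mathcal G\setminus\mathcal J$ and $\mathcal J\setminus\mathcal G$ have the same size, which is at most $d$. Choose any bijection $\pi:\mathcal S\to\mathcal J\setminus\mathcal G$, and put $\gamma_i=(|z_{\pi(i)}|-|z_i|)_+$.

Form $\mathcal J'$ from $\mathcal J$ by exchanging $\pi(i)$ for $i$ whenever $\gamma_i>0$. Since $\mathcal J$ minimizes Eq. (3), we have $\sum_{\mathcal J}z_j^2-h\bar z_{\mathcal J}^2\le\sum_{\mathcal J'}z_j^2$. Therefore
$$
\sum_{i\in\mathcal S}\gamma_i^2\le\sum_{i\in\mathcal S}\bigl(z_{\pi(i)}^2-z_i^2\bigr)_+=\sum_{j\in\mathcal J}z_j^2-\sum_{j\in\mathcal J'}z_j^2\le h\bar z_{\mathcal J}^2 .
$$
By the Cauchy–Schwarz inequality and $d+h=m$, it follows that $\sum_i\gamma_i\le\sqrt{dh}\,|\bar z_{\mathcal J}|\le(m/2)|\bar z_{\mathcal J}|$. As $|z_{\pi(i)}-z_i|\le2|z_i|+\gamma_i$,
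$$
h|\bar z_{\mathcal J}|=\Bigl|\sum_{j\in\mathcal G}z_j+\sum_{i\in\mathcal S}(z_{\pi(i)}-z_i)\Bigr|\le\Phi(\mathbf z)+\frac m2|\bar z_{\mathcal J}| .
$$
The claim follows from $h-m/2=(1/2-\epsilon_h)m$. ∎

### A.2 Proof of Lemma 2

Set
$$
\ell=\min_{j\in\mathcal G,\,k\in[K]}\lfloor n_{j,k}/2\rfloor,\qquad T=d+3K+\log(1/\tau),\qquad\rho=\sqrt{\frac{T}{m\ell}},\qquad B=\sqrt{C_0}+4\kappa .
$$
Then $\ell\ge n\psi/3$, and hence $\rho\le3s_n$. We use the norm $\|\mathbf v\|_\star=\|\mathbf v\|_2+\rho\|\mathbf v\|_1$, whose two terms will control a variance and a range.

In Steps 1–3 we condition on $\mathcal D_0$, which makes the inlier losses independent. Let $f(x)=N^{-1}\sum_{x'\in\mathcal D_0}\mathcal K(x,x')$ and $\tilde b_k=\int f\,dQ_k$. Then $|f|\le\kappa$, and $\widehat b_{j,k}$ is the average of $f$ over $\mathcal D_{j,k}$. Define $\mathbf Z=(Z_j)_{j\in\mathcal G}$ by
$$
Z_j(\mathbf u,\mathbf v)=\mathbf v^\top\bigl\{(\widehat{\mathbf A}_j-\mathbf A)\mathbf u-(\widehat{\mathbf b}_j-\tilde{\mathbf b})\bigr\}.
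$$
Since $\widehat{\mathbf A}_j$ and $\mathbf A$ are symmetric, for $j\in\mathcal G$ we have
$$
\mathcal E_j(\mathbf q,\mathbf q')=\mu+2Z_j\Bigl(\frac{\mathbf q+\mathbf q'}2,\ \mathbf q-\mathbf q'\Bigr),\qquad\mu=\mathcal E_Q(\mathbf q,\mathbf q')-2(\mathbf q-\mathbf q')^\top(\tilde{\mathbf b}-\mathbf b). \tag{7}
$$

**Step 1: One source.** Fix $k\in[K]$ and $\mathbf v$ with $\|\mathbf v\|_\star\le1$, and abbreviate $Z_j=Z_j(\mathbf e_k,\mathbf v)$. Consider
$$
W=\sum_{g\in[K]}v_g\bigl\{\mathcal K(X_k,X_g')-f(X_g')\bigr\}=\mathbf v^\top\phi_k-\sum_{g\in[K]}v_gf(X_g').
$$
We have $|W-\mathbb EW|\le4\kappa\|\mathbf v\|_1\le B/\rho$. By Assumption 3(iii) and the independence of the $X_g'$, the standard deviation of $W$ is at most $(\sqrt{C_0}+\kappa)\|\mathbf v\|_2\le B$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
$$
\mathbb Ee^{\theta(W-\mathbb EW)}\le e^{\rho^2}\qquad\text{for }|\theta|\le\rho/B .
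$$

Order each class of source $j$ uniformly at random, independently of the data and of the other classes. For $i\in[\ell]$, let $W_i$ be the value of $W$ when $X_g$ and $X_g'$ are the observations in positions $2i-1$ and $2i$ of class $g$. The $W_i$ are independent copies of $W$. Averaging $W_i$ over the orderings gives $\sum_gv_g(\widehat A_{j,k,g}-\widehat b_{j,g})$. Thus $Z_j$ is the conditional expectation of $\ell^{-1}\sum_i(W_i-\mathbb EW)$ given the data. By Jensen's inequality,
$$
\mathbb Ee^{tZ_j}\le\bigl\{\mathbb Ee^{(t/\ell)(W-\mathbb EW)}\bigr\}^\ell\le e^{\ell\rho^2}=e^{T/m}\qquad\text{for }|t|\le\ell\rho/B. \tag{8}
$$

**Step 2: The seminorm.** Let $a=\ell\rho/(3B)$. Since $e^{|x|}\le2\cosh x$ and $\cosh x\ge1$,
$$
e^{a\Phi(\mathbf Z)}\le2^d\sum_{\sigma=\pm1}\ \prod_{j\in\mathcal G}e^{\sigma aZ_j}\cosh(2aZ_j)=2^d\sum_{\sigma=\pm1}\ \prod_{j\in\mathcal G}\frac{e^{3\sigma aZ_j}+e^{-\sigma aZ_j}}2 .
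$$
By independence and Eq. (8), the expectation is at most $2^{d+1}e^T$. As $a\cdot6Bm\rho=2T$, Markov's inequality gives
$$
\Pr\{\Phi(\mathbf Z(\mathbf e_k,\mathbf v))>6Bm\rho\}\le2^{d+1}e^{-T}\le2\tau e^{-3K}. \tag{9}
$$

**Step 3: Uniformity.** Take a maximal $1/2$-separated subset of the unit ball, with distances measured in $\|\cdot\|_\star$. It is a $1/2$-net. It has at most $5^K$ points, because the open balls of radius $1/4$ about them are disjoint and lie in the ball of radius $5/4$. We have $4K5^K\le20^K\le e^{3K}$. So Eq. (9) shows that, with probability at least $1-\tau/2$, the bound $\Phi(\mathbf Z(\mathbf e_k,\mathbf v))\le6Bm\rho$ holds for all $k$ and all net points $\mathbf v$.

The map $\mathbf v\mapsto\Phi(\mathbf Z(\mathbf e_k,\mathbf v))$ is a seminorm. On this event its maximum $M_k$ over the unit ball therefore satisfies $M_k\le6Bm\rho+M_k/2$. Moreover, $\mathbf Z(\mathbf u,\mathbf v)=\sum_ku_k\mathbf Z(\mathbf e_k,\mathbf v)$ for $\mathbf u\in\triangle_K$. Hence
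$$
\Phi(\mathbf Z(\mathbf u,\mathbf v))\le12Bm\rho\,\|\mathbf v\|_\star\qquad\text{for all }\mathbf u\in\triangle_K,\ \mathbf v\in\mathbb R^K. \tag{10}
$$

**Step 4: The target sample.** Each $\tilde b_k$ is an average of $N$ independent variables in $[-\kappa,\kappa]$ with mean $b_k$. Hoeffding's inequality (Hoeffding, 1963, Theorem 2) gives $\Pr(|\tilde b_k-b_k|>t)\le2e^{-Nt^2/(2\kappa^2)}$. By a union bound over $k$, with probability at least $1-\tau/2$,
$$
\|\tilde{\mathbf b}-\mathbf b\|_2\le\kappa\sqrt{2K\log(4K/\tau)/N}\le3s_n. \tag{11}
$$

Eqs. (10) and (11) hold together with probability at least $1-\tau$. On that event, apply Lemma 1 to the excess risks, with $\mu$ as in Eq. (7). Using $\|\mathbf q-\mathbf q'\|_1\le2$, we obtain
$$
|\mathcal E_{\mathcal J}(\mathbf q,\mathbf q')-\mathcal E_Q(\mathbf q,\mathbf q')|\le\frac{24B\rho\,(\|\mathbf q-\mathbf q'\|_2+2\rho)}{1/2-\epsilon_h}+6s_n\|\mathbf q-\mathbf q'\|_2 .
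$$
The lemma follows from $\rho\le3s_n$. ∎

### A.3 Proof of Theorem 1

We work on the event of Lemma 2, which does not depend on $\mathbf q'$.

(i) Let $\widehat{\mathcal J}=\mathcal J(\mathbf q^*)$, and let $U$ be the set of $\mathbf q\in\triangle_K$ for which $(\mathbf q,\widehat{\mathcal J})$ is feasible in Eq. (4). This set contains $\mathbf q^*$. It is compact, being defined by finitely many non-strict inequalities between continuous functions. Let $\widehat{\mathbf q}$ minimize $\mathcal L_{\widehat{\mathcal J}}$ over $U$. Then $(\widehat{\mathbf q},\widehat{\mathcal J})$ is a local minimizer, and
$$
\mathcal E_{\widehat{\mathcal J}}(\widehat{\mathbf q},\mathbf q')\le\mathcal E_{\mathcal J(\mathbf q^*)}(\mathbf q^*,\mathbf q'). \tag{12}
$$
Put $\delta=\|\widehat{\mathbf q}-\mathbf q^*\|_2$ and $\delta'=\|\mathbf q'-\mathbf q^*\|_2$. Use Eq. (5), and apply Lemma 2 to both sides of Eq. (12):
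$$
\lambda\delta^2\le\mathcal E_Q(\widehat{\mathbf q},\mathbf q')-\mathcal E_Q(\mathbf q^*,\mathbf q')\le C_1s_n(\delta+2\delta'+2s_n)\le5C_1s_n\max\{\delta,\delta',s_n\}.
$$
Whichever term attains the maximum, Eq. (6) follows. The same computation applies to every feasible pair satisfying Eq. (12). In particular, it covers a global minimizer of the robust excess risk, which is the point chosen in the original proof.

(ii) The ball is contained in $U$, and $F=\mathcal L_{\widehat{\mathcal J}}$ on it. By Eq. (6), the ball is a neighborhood of $\widehat{\mathbf q}$ in $\triangle_K$. By construction, $\widehat{\mathbf q}$ minimizes $F$ over this neighborhood.

(iii) Put $y_t=\max\{1,\|\widehat{\mathbf q}_t-\mathbf q^*\|_2/s_n\}$. Eq. (6) and $C\ge1$ give $y_t\le C\sqrt{y_{t-1}}$. By induction, $y_t\le C^2y_0^{2^{-t}}$. Multiplying by $s_n$ and using $y_0\le\max\{s_n,r_n'\}/s_n$ completes the proof. ∎
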